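# ENUMERATIVE INDUCTION FROM FALLIBLE OBSERVATION: HOW FAR THE HARD RAVEN THEOREM EXTENDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin's hard raven theorem identifies the highest achievable mode of convergence to the truth, in a lattice of such modes, for the question whether all ravens are black. It also shows that only enumerative induction achieves that mode. The theorem assumes that no observation is ever mistaken. This paper removes that assumption and continues to leave the sequence of objects encountered completely arbitrary. For every instrument with finitely many possible reports at each stage and independent errors, however its accuracy varies over time, two numerical series determine exactly which modes are achievable. Whenever some mode is achievable, there is a highest achievable one, and it requires enumerative induction. Lin's theorem is the error-free case, and even there induction is derived from a weaker premise and in a stronger form. A version of the argument covers unknown and dependent errors. Finally, for a fixed nondegenerate noisy instrument, the number of nonblack ravens that can hide among the first $n$ objects is determined to second order: the boundary is $\sigma\sqrt{2n\log\log n}-O(\sqrt n)$, with an explicit constant $\sigma$.

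## §1. Introduction.

Someone who has seen only black ravens may conclude that all ravens are black, including those she will never meet. Lin [9] calls this *full* enumerative induction, and justifies it without assuming that the ravens met are a random sample. He compares nine modes of convergence to the truth. His hard raven theorem [9, Theorem 7.6] says that the best achievable one is convergence almost everywhere, on a maximal domain, and with stability. It also says that every method achieving this mode is inductive.

The inquirer in that theorem never mistakes a black raven for a nonblack one, or a raven for something else. An actual inquirer has to reason more like this:

> The reports of nonblack ravens so far can be put down to observational error.
> So, all ravens are black.

I will determine when this inference has a justification of Lin's kind.

Section 2 explains the difficulty and reviews earlier work. Section 3 presents the solution informally. Sections 4–7 lead to the main result, Theorem 7.4, and Section 8 measures what is lost to error. The longer proofs are in the appendix.

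## §2. The problem of fallible observation.

In a *Cartesian scenario*, in Lin's terminology, a nonblack raven exists but is never encountered. An infallible inductivist misses the truth in those scenarios only. In every other scenario where the generalization is false, she eventually sees it refuted. Lin's proof that her domain of convergence is maximal rests on this fact.

If a black raven can be misreported, a counterinstance can be encountered without refuting anything. The states in which the generalization is false then shade gradually into the Cartesian ones. It is no longer clear that any method has a maximal domain. And if none does, Lin's argument loses the premise that excludes the skeptic, who suspends judgment forever on some course of events.

Several lines of earlier work come close. Genin [5] develops statistical counterparts of stability that allow a small tolerance, and I borrow that idea. Lin and Zhang [10] use almost everywhere convergence and maximal domains in causal inference. Methods that keep a hypothesis until an alarm sounds are the tests of power one studied by Robbins [13]. Ram and Ramdas [11] and Ramdas [12] have recently given general conditions for such tests to exist. These results concern independent and identically distributed (IID) sampling, the premise that full enumerative induction is meant to do without.

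For data that are not identically distributed, there is Kakutani's dichotomy for product measures [7]. There are also the tests between convex sets of Le Cam [8] and Birgé [1], and the adversarial tests of Brandão et al. [2]. The first of my two criteria is an application of those ideas. Maximality raises a further question: whether a *single* method can catch every pattern of counterinstances that *some* method can catch. My second criterion answers that question and, as far as I know, is new.

## §3. A solution.

I keep Lin's hypotheses, states, and topology. What changes is that each object is seen through an *instrument*, which issues a report by chance. No chances are assigned to the objects themselves.

### 3.1. Two adjustments.

First, each requirement on a method is allowed to fail with chance at most $\alpha$, where $0<\alpha<1/2$. Some tolerance is unavoidable (Proposition 5.4). Which modes are achievable turns out not to depend on its value.

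Second, I add one rung to Lin's hierarchy, below "maximal domain." A method is *decisive* if it almost surely settles on some answer, right or wrong. This asks less than maximality, but it is enough to exclude the skeptic.

### 3.2. Two series.

An instrument is *informative* if its power to discriminate nonblack ravens from other things, summed over all stages, is infinite. It is *safe* if that power can be exercised with only finitely many false alarms in expectation. Definition 7.1 makes both notions precise. The main theorem gives this classification:

| Instrument | Highest achievable mode |
|---|---|
| not informative | none is achievable |
| informative, not safe | "almost everywhere" + "decisive" + "stable" |
| informative and safe | "almost everywhere" + "maximal" + "stable" |

Suppose, for example, that a raven met at stage $n$ has its color misreported with chance $\varepsilon_n\le 1/4$. Then Lin's own top mode is achievable just in case $\sum_n\varepsilon_n<\infty$.

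### 3.3. An argument for induction from fallible reports.

Lin's argument can now be extended as follows.

1. (Evaluative Premise) The best methods achieve the highest achievable mode, if there is one.
2. (Mathematical Premise) For every informative instrument there is such a mode. Any method achieving it is inductive with chance at least $1-2\alpha$, on every stream of objects free of counterinstances.
3. (Conclusion) For every informative instrument, the best methods are inductive in that sense.

## §4. Instruments and methods: The basics.

For a distribution $P$ and a function $f$ on a finite set, write $Pf=\sum_rP(r)f(r)$. Stages are positive integers, and logarithms are natural.

**Definition 4.1.** There are three **kinds** of object: black ravens ($+$), nonravens ($0$), and nonblack ravens ($-$). Let $X=\{+,0,-\}^{\mathbb N}$ and $Y=\{+,0\}^{\mathbb N}$, each with the product topology. The **states** are the pairs $(\mathtt{Yes},y)$ with $y\in Y$ and the pairs $(\mathtt{No},x)$ with $x\in X$.

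The Cartesian scenarios are the states $(\mathtt{No},y)$ with $y\in Y$.

**Definition 4.2.** An **instrument** specifies, for each stage $n$, a finite set $R_n$ of **reports** and three distributions $W_n^+,W_n^0,W_n^-$ on $R_n$. A **run** is a sequence $(r_n,\zeta_n)_{n\ge1}$ in the compact space $\Omega=\prod_n(R_n\times[0,1])$. For $x\in X$, let $P_x$ be the measure on $\Omega$ under which all coordinates are independent, $r_n$ has distribution $W_n^{x_n}$, and $\zeta_n$ is uniform.

The numbers $\zeta_n$ allow the inquirer to randomize. The **infallible** instrument is the one that always reports $r_n=x_n$.

**Definition 4.3.** A **method** $M$ is a sequence of Borel functions $M_n:\Omega\to\{\mathtt{Yes},\mathtt{No},?\}$, where $M_n$ depends only on the first $n$ stages. It is **deterministic** if it ignores the $\zeta_n$. For $h\in\{\mathtt{Yes},\mathtt{No}\}$, let $C_h(M)$, or simply $C_h$, be the event that $M_n=h$ for all large $n$.

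## §5. Modes of convergence.

Fix an instrument and a **tolerance** $\alpha\in[0,1/2)$.

**Definition 5.1.** A method $M$ **converges to the truth** in state $(h,x)$ if $P_x(C_h)\ge1-\alpha$. Furthermore:

- It converges **everywhere** if it converges to the truth in all states.
- It converges **almost everywhere** if it does so in $(\mathtt{Yes},y)$ for all $y$ in a dense open subset of $Y$, and in $(\mathtt{No},x)$ for all $x$ in a dense open subset of $X$.
- It is **decisive** if $P_x(C_{\mathtt{Yes}}\cup C_{\mathtt{No}})=1$ for all $x\in X$.
- It is **stable** if, in each state $(h,x)$, the chance that $M_n=h$ and $M_m\ne h$ for some $n\le m$ is at most $\alpha$.
- It is **perfectly monotonic** if, in each state $(h,x)$, the chance that $M_n\neq{?}$ and $M_m\ne h$ for some $n\le m$ is at most $\alpha$.

Success now depends on the run as well as the state, so domains of convergence are compared run by run, ignoring events of chance zero.

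**Definition 5.2.** A method $M'$ **covers** $M$ if $P_x\big(C_h(M)\setminus C_h(M')\big)=0$ in every state $(h,x)$. A method is **maximal** if it covers every method that covers it.

Call a Borel set $E\subseteq\Omega$ **Yes-null** if $P_y(E)=0$ for all $y\in Y$.

**Lemma 5.3.** *A method is maximal if and only if it is decisive and $P_x(E\cap C_{\mathtt{Yes}})=0$ for every $x\in X$ and every Yes-null set $E$.*

So there are four cumulative requirements on *where* a method converges:

> almost everywhere; also decisively; also maximally; also everywhere.

There are three requirements on *how* it converges:

> no requirement; stability; perfect monotonicity.

Their combinations form a lattice of **twelve modes**. Deleting the rung "decisively" leaves Lin's nine.

**Proposition 5.4.**

1. *No method converges everywhere.*
2. *No method that converges almost everywhere is perfectly monotonic.*
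3. *Suppose that, for all large $n$, some report has positive chance both under $W_n^-$ and under one of $W_n^+,W_n^0$. Then no method converges almost everywhere at tolerance $0$.*

The results of this section are proved in Appendix A.2.

## §6. "Almost everywhere" + "decisive" + "stable" ⇒ "inductive".

**Proposition 6.1.** *Let $M$ converge almost everywhere and be stable. Then:*

1. *$M$ is **seldom counterinductive**: for every $y\in Y$, $P_y(M_n=\mathtt{No}\text{ for some }n)\le2\alpha$.*

*If $M$ is also decisive, then:*

2. *$M$ is **enumeratively inductive**: for every $y\in Y$, $P_y(C_{\mathtt{Yes}})\ge1-2\alpha$.*
3. *$M$ has a **deadline**: for each $\varepsilon>0$ there is an $N$ such that, for every $y\in Y$,*
$$P_y(M_n=\mathtt{Yes}\text{ for all }n\ge N)\ge1-3\alpha-\varepsilon .$$

*The constant $2\alpha$ in clauses 1 and 2 cannot in general be lowered.*

*Proof.* The first step adapts Lin's forcing argument. Suppose that $M$ converges to the truth in $(\mathtt{Yes},y)$. Then $P_y(C_{\mathtt{No}})\le\alpha$. By stability in the Cartesian state $(\mathtt{No},y)$, the $P_y$-chance of outputting $\mathtt{No}$ and later retracting it is also at most $\alpha$. So the bound in clause 1 holds for a dense set of $y$. For each $N$, the chance of outputting $\mathtt{No}$ by stage $N$ depends only on $y_1,\dots,y_N$, so it is at most $2\alpha$ for all $y\in Y$. Letting $N\to\infty$ gives clause 1. Decisiveness then gives clause 2.

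For clause 3, consider the set of $y\in Y$ for which the chance of outputting $\mathtt{Yes}$ at least once by stage $N$ exceeds $1-2\alpha-\varepsilon$. These sets are open, increase with $N$, and cover $Y$ by clause 2. By compactness, one of them is $Y$. Now apply stability in $(\mathtt{Yes},y)$.

For sharpness, take the infallible instrument and two methods from [9]. Method $M^*$ says $\mathtt{Yes}$ until a $-$ appears, and $\mathtt{No}$ thereafter. Method $M^\dagger$ says $\mathtt{No}$ while only $+$ has appeared, and otherwise agrees with $M^*$. Use $\zeta_1$ to choose among the constant answer $\mathtt{No}$, $M^\dagger$, and $M^*$, with chances $\alpha$, $\alpha$, and $1-2\alpha$. The resulting method satisfies all three hypotheses. On the stream $(+,+,\dots)$ it converges to $\mathtt{No}$ with chance $2\alpha$. □

## §7. The achievable modes.

From here on, $0<\alpha<1/2$ unless stated otherwise. Let $\mathcal Q_n$ be the set of convex combinations of $W_n^+$ and $W_n^0$. Write
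$$H^2(P,Q)=\tfrac12\sum_r\big(\sqrt{P(r)}-\sqrt{Q(r)}\big)^2=1-\sum_r\sqrt{P(r)Q(r)}$$
for squared Hellinger distance.

**Definition 7.1.** For each stage $n$ and each $t\in[0,1]$, let
$$d_n=\min_{Q\in\mathcal Q_n}H^2(W_n^-,Q),$$
$$\beta_n(t)=\min\big\{\max(W_n^+\varphi,\,W_n^0\varphi)\ :\ \varphi:R_n\to[0,1],\ W_n^-\varphi\ge t\big\}.$$
The instrument is **informative** if $\sum_nd_n=\infty$. It is **safe** if $\sum_n\beta_n(c\,d_n)<\infty$ for some $c\in(0,1]$.

Thus $\beta_n(t)$ is the least chance of a false alarm at which a nonblack raven can be flagged with chance $t$. It is nondecreasing in $t$, and $\beta_n(t)\le t$.

**Proposition 7.2.** *If the instrument is not informative, no method converges almost everywhere. If it is informative, some deterministic method converges almost everywhere and is decisive and stable.*

**Proposition 7.3.** *Let the instrument be informative. If it is not safe, no method that converges almost everywhere is maximal. If it is safe, some deterministic method converges almost everywhere and is maximal and stable.*

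Lemma 5.3 and Propositions 5.4, 6.1, 7.2, and 7.3 together give the main result.

**Theorem 7.4 (Fallible Raven Theorem).** *Fix any instrument and any tolerance $\alpha\in(0,1/2)$.*

1. *If the instrument is not informative, none of the twelve modes is achievable.*
2. *If it is informative but not safe, the achievable modes are exactly the four at or below "almost everywhere" + "decisive" + "stable."*
3. *If it is informative and safe, the achievable modes are exactly the six at or below "almost everywhere" + "maximal" + "stable."*

*In cases 2 and 3, a deterministic method achieves the highest achievable mode. Every method that achieves it is seldom counterinductive, is enumeratively inductive, and has a deadline.*

To recover Lin's theorem, take the infallible instrument. It has $d_n=1$ and $\beta_n\equiv0$, so it falls under case 3. For deterministic methods all the chances in Definition 5.1 are $0$ or $1$, so the notions shared with Lin reduce to his.

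The two notions of maximality also agree. His is weaker on its face, because it compares a method only with deterministic rivals. But a method that is maximal in his sense converges, on each $x$, to some $h$ such that $(h,x)$ is a state. Otherwise we could enlarge its domain by changing its outputs to $\mathtt{No}$ on the initial segments of $x$. So it is maximal in the present sense, by Lemma 5.3.

Even in this case something is gained. Proposition 6.1, with $\alpha=0$, needs only decisiveness where Lin uses maximality. It also yields a single sample size by which $\mathtt{Yes}$ is accepted on all streams in $Y$.

Here are three applications of the criteria.

**Example 7.5 (Constant instruments).** Suppose that the instrument is the same at every stage. It is informative just in case $W^-$ is not a convex combination of $W^+$ and $W^0$. If informative, it is safe just in case $\beta(t)=0$ for some $t>0$. That is, some report must be possible for nonblack ravens and for nothing else.

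**Example 7.6 (Mistaken colors).** Suppose that ravens and nonravens are never confused, but that a raven's color is misreported at stage $n$ with chance $\varepsilon_n\le1/2$. Then
$$d_n=1-\sqrt{1-(1-2\varepsilon_n)^2},\qquad \beta_n(t)=\frac{t\,\varepsilon_n}{1-\varepsilon_n}\quad(t\le1/2).$$
So the instrument is informative just in case $\sum(1-2\varepsilon_n)^2=\infty$. It is safe just in case $\sum\varepsilon_n(1-2\varepsilon_n)^2<\infty$. With $\varepsilon_n=1/(n+1)^2$, Lin's top mode is achievable although no finite body of reports refutes $\mathtt{Yes}$. With $\varepsilon_n=1/(n+1)$, it is not achievable.

**Example 7.7 (Repeated looks).** Suppose that the $n$-th object is examined $m_n$ times independently, where $m_n\to\infty$. Each look has strictly positive report distributions $V^+,V^0,V^-$, with $V^-$ different from the other two. Let
$$D=\min_{a\in\{+,0\}}\sum_rV^-(r)\log\frac{V^-(r)}{V^a(r)} .$$
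This instrument is informative. It is safe if $\liminf m_n/\log n>1/D$, and not safe if $\limsup m_n/\log n<1/D$.

One might object that known, independent errors are themselves a strong statistical premise. The justification of induction does not need that premise.

Let an **imprecise instrument** specify nonempty compact convex sets $\mathcal W_n^+,\mathcal W_n^0,\mathcal W_n^-$ of distributions on $R_n$. Call a measure on runs **admissible** for $x$ if two conditions hold at each stage $n$. First, the conditional distribution of $r_n$ given the earlier stages lies in $\mathcal W_n^{x_n}$. Second, $\zeta_n$ is uniform and independent of $r_n$ and the earlier stages. Read each requirement on $P_x$ in Definition 5.1 as applying to all measures admissible for $x$. Let $d_n$ be the least value of $H^2$ between $\mathcal W_n^-$ and the convex hull of $\mathcal W_n^+\cup\mathcal W_n^0$.

**Proposition 7.8.** *Proposition 7.2 holds for imprecise instruments. So do clauses 1 and 2 of Proposition 6.1, for all admissible measures.*

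For instance, it is enough that each report names the right kind with conditional chance at least $2/3$, however the errors depend on the past.

The results of this section are proved in Appendix A.3.

## §8. How many nonblack ravens can hide.

In case 2 of the theorem, every method that converges almost everywhere misses something that another method would catch. For constant instruments, the unavoidable loss can be located precisely.

**Definition 8.1.** A constant instrument is **regular** if every report has positive chance under $W^+$ or $W^0$, and $W^-$ is not a linear combination of $W^+$ and $W^0$. For such an instrument, let
$$\mathcal G=\{g:\ W^+g=W^0g=0,\ W^-g=1\},\qquad \sigma^2=\min_{g\in\mathcal G}\max(W^+g^2,\,W^0g^2).$$
Let $k_n(x)$ be the number of nonblack ravens among $x_1,\dots,x_n$. For $n\ge3$, put
$$\Delta_n(x)=\frac{k_n(x)-\sigma\sqrt{2n\log\log n}}{\sqrt n}.$$

Regularity makes $\mathcal G$ nonempty and the quadratic form $W^+g^2+W^0g^2$ positive definite. So the minimum exists and $0<\sigma<\infty$. In Example 7.6 with a constant error rate $\varepsilon\in(0,1/2)$, one finds $\sigma=\sqrt{\varepsilon(1-\varepsilon)}/(1-2\varepsilon)$.

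**Theorem 8.2 (Hidden Ravens Theorem).** *Let the instrument be regular.*

1. *Some deterministic method achieves "almost everywhere" + "decisive" + "stable" and has $P_x(C_{\mathtt{No}})=1$ for every $x$ with $\limsup_n\Delta_n(x)>-\infty$.*
2. *Let $M$ converge almost everywhere, let $w_n\to\infty$, and let $\varepsilon>0$. Then there is an $x$ such that $\Delta_n(x)\ge-w_n$ for infinitely many $n$, and yet $P_x(C_{\mathtt{Yes}})\ge1-\alpha-\varepsilon$.*

So one inductive method catches every stream whose count of counterinstances is infinitely often at least $\sigma\sqrt{2n\log\log n}-\kappa\sqrt n$, whatever the constant $\kappa$. If $\kappa$ is replaced by a sequence tending to infinity, however slowly, no method that converges almost everywhere can do the same.

The scale $\sqrt n$ at a fixed sample size is familiar from covert communication [16]. The iterated logarithm is familiar from sequential tests of an IID mean, where the lower bound goes back to Farrell [4]. Theorem 8.2 concerns individual streams, with the counterinstances and the other two kinds arranged arbitrarily. It is proved in Appendix A.4.

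## §9. Conclusion.

Lin's justification of full enumerative induction does not depend on infallible observation. It survives for every instrument that permits almost everywhere convergence at all. What depends on the finer quality of the instrument is maximality, which requires safety. Where safety fails, decisiveness does the work in the argument.

The criterion for maximality has been proved for independent errors only, and Theorem 8.2 for regular constant instruments only. I have not attempted to extend Lin's Bayesian results.

## §A. Appendix.

### A.1. The idea of proof, and some tools.

The central step is the negative half of Proposition 7.3. A maximal method must catch every stream $x$ with $\sum_{n:x_n=-}d_n=\infty$. If the instrument is not safe, nonblack ravens can be scattered at random so that this sum is almost surely infinite, while the reports look much as they would under $\mathtt{Yes}$. A maximal method must then reject $\mathtt{Yes}$ too often when it is true.

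I use three standard facts.

- **(F1)** Two measures on runs with independent coordinates, uniform $\zeta_n$, and report distributions $P_n$ and $P'_n$ differ on any event by at most $\big(2\sum_nH^2(P_n,P'_n)\big)^{1/2}$. See [8].
- **(F2)** Consider a continuous function on a product of two convex sets, one of them compact. If it is convex in the variable minimized and concave in the variable maximized, the infimum and supremum may be interchanged [14].
- **(F3)** A nonnegative martingale of mean $1$ ever reaches $1/\alpha$ with chance at most $\alpha$ [15].

Write $\bar Q_n=(W_n^++W_n^0)/2$, and let $Q_n^\flat\in\mathcal Q_n$ attain the minimum defining $d_n$.

If $x$ is drawn at random with independent coordinates, the average of $P_x$ is the product measure with the averaged report distributions. In particular, a product measure whose report distributions lie in the sets $\mathcal Q_n$ is an average of measures $P_y$ with $y\in Y$. Call it a **Yes-mixture**. It vanishes on Yes-null sets.

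If $M$ converges almost everywhere, it has a **locking segment**. This is a finite $+/0$ sequence $\bar y$ such that $P_y(C_{\mathtt{Yes}})\ge1-\alpha$ for all $y\in Y$ extending $\bar y$. Every finite $+/0$ extension of $\bar y$ is again a locking segment.

An **alarm method** outputs $\mathtt{Yes}$ until an alarm, determined by the reports so far, sounds. From then on it outputs $\mathtt{No}$.

**Lemma A.1.** *Suppose that the alarm sounds with chance at most $\alpha$ for each $y\in Y$, and with chance greater than $1-\alpha$ for each $x$ that is eventually always $-$. Then the alarm method converges almost everywhere and is decisive and stable.*

*Proof.* The method settles on every run and never retracts $\mathtt{No}$. In a $\mathtt{Yes}$ state it outputs $\mathtt{Yes}$ throughout with chance at least $1-\alpha$. The chance of an alarm by stage $n$ depends only on $x_1,\dots,x_n$. So the set of $x$ for which the chance of an alarm exceeds $1-\alpha$ is open, and by hypothesis it is dense. □

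### A.2. Proofs for Section 5: Modes of convergence.

*Proof of Lemma 5.3.* Given a compact set $K\subseteq\Omega$, define $M^K$ to output $\mathtt{No}$ while the run so far is an initial segment of a member of $K$, and otherwise to agree with $M$. Projections of $K$ are compact, so this is a method. It converges to $\mathtt{No}$ on $K$. Since $K$ is closed, it eventually agrees with $M$ on each run outside $K$.

If $M$ is not decisive, inner regularity gives an $x$ and a compact $K$, disjoint from $C_{\mathtt{Yes}}\cup C_{\mathtt{No}}$, with $P_x(K)>0$. If instead $P_x(E\cap C_{\mathtt{Yes}})>0$ for a Yes-null $E$, take a compact $K\subseteq E\cap C_{\mathtt{Yes}}$ with $P_x(K)>0$. In either case $M^K$ covers $M$, while the state $(\mathtt{No},x)$ shows that $M$ does not cover $M^K$.

Conversely, suppose that both conditions hold and that $M'$ covers $M$. For $y\in Y$, both $(\mathtt{Yes},y)$ and $(\mathtt{No},y)$ are states. Since $M$ is decisive, it follows that $M$ and $M'$ have the same limit $P_y$-almost surely. This settles the $\mathtt{Yes}$ states, and shows that $E=C_{\mathtt{No}}(M')\cap C_{\mathtt{Yes}}(M)$ is Yes-null. So $P_x(E)=0$ for all $x$. By decisiveness, $P_x\big(C_{\mathtt{No}}(M')\setminus C_{\mathtt{No}}(M)\big)=0$. Hence $M$ covers $M'$. □

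*Proof of Proposition 5.4.* Suppose that $M$ converges to the truth in some state $(\mathtt{Yes},y)$. Then in $(\mathtt{No},y)$ it settles on a falsehood with chance at least $1-\alpha>\alpha$. This gives clauses 1 and 2.

For clause 3, suppose that $M$ converges almost everywhere at tolerance $0$. Take a locking segment $\bar y$ so long that shared reports exist at all later stages. Some $x$ extending $\bar y$ has only finitely many entries $-$ and satisfies $P_x(C_{\mathtt{No}})=1$. Replace each $-$ by a kind in $\{+,0\}$ that shares a report with it at that stage. The resulting $y$ satisfies $P_y(C_{\mathtt{Yes}})=1$. The event that all these shared reports occur has positive chance under both measures, and conditional on it the measures coincide. This is a contradiction. □

### A.3. Proofs for Section 7: The achievable modes.

The first lemma is a form of the Le Cam–Birgé test [1, 8].

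**Lemma A.2.** *Let $\mathcal Q$ and $\mathcal W$ be compact convex sets of distributions on a finite set, and let $d$ be the least value of $H^2$ between them. There is a positive function $f$ with $Qf\le1$ for all $Q\in\mathcal Q$ and $W(1/f)\le e^{-d}$ for all $W\in\mathcal W$.*

*Proof.* If $d=0$, take $f=1$. Otherwise let $\delta=d/2$. For $q,w\ge0$ we have
$$\min_{\delta\le z\le1/\delta}(qz+w/z)\le2\sqrt{qw}+\delta(q+w),$$
as one sees by taking the allowed $z$ nearest to $\sqrt{w/q}$. So for each pair $(Q,W)$, some $f$ with values in $[\delta,1/\delta]$ satisfies $Qf+W(1/f)\le2(1-d)+2\delta=2-d$. By (F2), a single $f$ does so for all pairs. Hence
$$\max_QQf\cdot\max_WW(1/f)\le(1-d/2)^2\le e^{-d}.$$
Rescale $f$ so that the first factor is $1$. □

Apply the lemma to $\mathcal Q_n$ and $\{W_n^-\}$ to obtain $f_n$. For a finite set $I$ of stages, write $d(I)=\sum_{n\in I}d_n$, and let $T_I$ be the event that $\prod_{n\in I}f_n(r_n)\ge e^{d(I)/2}$. Markov's inequality, applied to this product and to its reciprocal, gives
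$$P_y(T_I)\le e^{-d(I)/2}\quad\text{and}\quad P_x(T_I)\ge1-e^{-d(I)/2}\tag{1}$$
for every $y\in Y$ and every $x$ that equals $-$ throughout $I$.

*Proof of Proposition 7.2.* Suppose that the instrument is informative. Choose disjoint finite sets $I_1,I_2,\dots$ with $e^{-d(I_j)/2}\le\alpha2^{-j}$. Sound the alarm once some $T_{I_j}$ has been seen to occur. By (1), Lemma A.1 applies.

Now suppose that $\sum d_n<\infty$ and that $M$ converges almost everywhere. Take a locking segment $\bar y$ whose length $m$ satisfies $(2\sum_{n>m}d_n)^{1/2}<1-2\alpha$. Let $x\in X$ extend $\bar y$. In $P_x$, replace $W_n^-$ by $Q_n^\flat$ wherever $x_n=-$. The result is an average of measures $P_y$ with $y$ extending $\bar y$, so it gives $C_{\mathtt{Yes}}$ chance at least $1-\alpha$. By (F1), $P_x(C_{\mathtt{Yes}})>\alpha$. Thus $M$ fails in $(\mathtt{No},x)$ for all $x$ in a nonempty open set, a contradiction. □

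The two halves of Proposition 7.3 each need a lemma. The first shows how to hide a nonblack raven at a single stage, whose index I suppress.

**Lemma A.3 (Camouflage Lemma).** *Let $c\in(0,1]$, suppose that $b=\beta(cd)>0$, and put $p=b/(2d)$. There are a $Q\in\mathcal Q$ and a convex combination $\tilde Q$ of $W^+,W^0,W^-$, with weight $p$ on $W^-$, such that $H^2(Q,\tilde Q)\le3cb$.*

*Proof.* Write $W=W^-$, $t=cd$, and $K=2t/b$. Since $0<b\le t$, we have $p\le1/2$, $K\ge2$, and $Kp=c$. By (F2), there is a $Q^\sharp\in\mathcal Q$ such that $Q^\sharp\varphi\ge b$ whenever $0\le\varphi\le1$ and $W\varphi\ge t$. Put
$$Q=\tfrac12Q^\sharp+\tfrac12Q^\flat,\qquad \tilde Q=Q+p(W-Q^\flat)=\tfrac12Q^\sharp+(\tfrac12-p)Q^\flat+pW .$$

Let $A=\{r:W(r)>KQ(r)\}$. Then $W(A)<t$. For otherwise $\varphi=(t/W(A))\mathbf 1_A$ would satisfy $W\varphi=t$ and $Q^\sharp\varphi\le2Q\varphi<2t/K=b$.

On $A$ we have $W>2Q\ge Q^\flat$. So, pointwise,
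$$\big(\sqrt{\tilde Q}-\sqrt Q\big)^2\le|\tilde Q-Q|\le pW .$$
Off $A$, a report with $Q(r)=0$ has $W(r)=Q^\flat(r)=0$ and contributes nothing. At the other reports off $A$,
$$\big(\sqrt W+\sqrt{Q^\flat}\big)^2\le2(K+2)Q\le4KQ,$$
and therefore
$$\big(\sqrt{\tilde Q}-\sqrt Q\big)^2\le\frac{p^2(W-Q^\flat)^2}{Q}\le4Kp^2\big(\sqrt W-\sqrt{Q^\flat}\big)^2 .$$
Summing over all reports and halving,
$$H^2(Q,\tilde Q)\le\tfrac12pt+4Kp^2d=\tfrac14cb+2cb\le3cb.\qquad\square$$

The second lemma turns safety into alarms that need no randomization.

**Lemma A.4.** *Suppose that $\sum\beta_n(cd_n)<\infty$. Then there are a set $F$ of stages with $\sum_{n\in F}d_n<\infty$, and sets $A_n\subseteq R_n$ with $\sum_n\bar Q_n(A_n)<\infty$, such that $W_n^-(A_n)\ge cd_n/2$ for all $n\notin F$.*

*Proof.* Let $F=\{n:\beta_n(cd_n)\ge cd_n/16\}$, so that $\sum_{n\in F}d_n<\infty$. Put $A_n=\varnothing$ for $n\in F$.

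Fix $n\notin F$, and write $t=cd$ and $b=\beta(t)<t/16$. Minimize $\bar Q\varphi$ subject to $0\le\varphi\le1$ and $W^-\varphi=t$. The minimum is at most $b$. It is attained at an extreme point, which has at most one fractional coordinate, say $\varphi=\mathbf 1_A+\gamma\mathbf 1_{\{r\}}$ with $0\le\gamma<1$.

If $W^-(A)\ge t/2$, take $A_n=A$, for which $\bar Q(A)\le b$. Otherwise $\gamma W^-(r)>t/2$ and $\gamma\bar Q(r)\le b$, so
$$\bar Q(r)\le(2b/t)\,W^-(r)\le W^-(r)/8 .$$
Then $Q^\flat(r)\le2\bar Q(r)\le W^-(r)/4$, which implies $d\ge W^-(r)/8$. Hence $\bar Q(r)\le(2b/t)\cdot8d=16b/c$, and we take $A_n=\{r\}$. In both cases $W^-(A_n)\ge t/2$ and $\bar Q(A_n)\le16b/c$. □

*Proof of Proposition 7.3.* Suppose that the instrument is safe. Take sets $A_n$ as in Lemma A.4, and choose $m$ with $2\sum_{n\ge m}\bar Q_n(A_n)\le\alpha$. Sound the alarm at stage $n$ if either $\bar Q_n(r_n)=0$, or $n\ge m$ and $r_n\in A_n$.

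For $y\in Y$, the alarm has chance at most $\alpha$. If $\sum_{n:x_n=-}d_n=\infty$, it has $P_x$-chance $1$, by the second Borel–Cantelli lemma. Since the instrument is informative, Lemma A.1 applies.

For maximality, let $E$ be Yes-null. By Lemma 5.3 and the preceding paragraph, it remains to show that $P_x(E\cap C_{\mathtt{Yes}})=0$ when $\sum_{n:x_n=-}d_n<\infty$. Obtain $P^{(k)}$ from $P_x$ by replacing $W_n^-$ with $Q_n^\flat$ at each $n>k$ where $x_n=-$. Obtain the Yes-mixture $\bar P^{(k)}$ from $P^{(k)}$ by replacing the first $k$ report distributions with $\bar Q_1,\dots,\bar Q_k$.

On $C_{\mathtt{Yes}}$ we have $\bar Q_n(r_n)>0$ for all $n$. So on that event $P^{(k)}$ is at most a constant multiple of $\bar P^{(k)}$, and hence $P^{(k)}(E\cap C_{\mathtt{Yes}})=0$. By (F1), $P^{(k)}\to P_x$ on every event. The claim follows.

Now suppose that the instrument is not safe, and that $M$ converges almost everywhere and is maximal. First,
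$$\sum_{n:x_n=-}d_n=\infty\quad\Longrightarrow\quad P_x(C_{\mathtt{Yes}})=0.\tag{2}$$
To see this, choose disjoint finite sets $I_j\subseteq\{n:x_n=-\}$ with $d(I_j)\ge j$. By (1) and the Borel–Cantelli lemma, the event that infinitely many $T_{I_j}$ occur is Yes-null and has $P_x$-chance $1$. Now apply Lemma 5.3.

Let $\bar y$ be a locking segment, and put $c_j=2^{-j}/48$ for $j\ge1$. Each series $\sum_n\beta_n(c_jd_n)$ diverges and has terms at most $1$. So there are disjoint finite sets $J_j$ of stages beyond $\bar y$ such that
$$b_n:=\beta_n(c_jd_n)>0\quad(n\in J_j),\qquad 1\le\sum_{n\in J_j}b_n\le2 .$$
For $n\in J_j$, take $p_n,Q_n,\tilde Q_n$ from the camouflage lemma with $c=c_j$.

Draw two random streams $y\in Y$ and $x\in X$, each with independent coordinates. Both begin with $\bar y$ and equal $+$ at later stages outside $J=\bigcup_jJ_j$. At a stage $n\in J$, draw $y_n$ with the weights defining $Q_n$, and $x_n$ with the weights defining $\tilde Q_n$. Let $P$ and $\tilde P$ be the averages of $P_y$ and $P_x$. Since
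$$\sum_{n\in J}H^2(Q_n,\tilde Q_n)\le\sum_j6c_j=\tfrac18,$$
(F1) gives $\tilde P(C_{\mathtt{Yes}})\ge P(C_{\mathtt{Yes}})-\frac12\ge\frac12-\alpha>0$.

On the other hand, the variables $d_n\mathbf 1\{x_n=-\}$, for $n\in J$, are independent and lie in $[0,1]$. Their means $p_nd_n=b_n/2$ have infinite sum, so the variables themselves almost surely have infinite sum. By (2), $\tilde P(C_{\mathtt{Yes}})=0$, a contradiction. □

*Verification of Example 7.7.* Stein's lemma [3] says the following. For fixed $t\in(0,1)$, among tests on $m$ looks that sound with chance at least $t$ under $V^-$, the least chance of sounding under $V^a$ is $\exp(-m(D_a+o(1)))$, where $D_a=\sum_rV^-(r)\log(V^-(r)/V^a(r))$.

This gives a lower bound on $\beta_n(t)$. The product of the optimal tests for $a=+$ and $a=0$, each taken with $(1+t)/2$ in place of $t$, gives a matching upper bound. So $\beta_n(t)=\exp(-m_n(D+o(1)))$.

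By (F1) for a single stage, $d_n\ge\frac12\big(\frac12-\beta_n(\frac12)\big)^2\ge\frac19$ for large $n$. So the instrument is informative, and $\beta_n(c/9)\le\beta_n(cd_n)\le\beta_n(c)$ for large $n$. By monotonicity it suffices to consider $c<1$, and comparison with the series $\sum n^{-s}$ gives both claims about safety. □

*Proof of Proposition 7.8.* Suppose that $\sum d_n<\infty$. At each stage choose a closest pair. By convexity, its second member is a convex combination of some $W_n^+\in\mathcal W_n^+$ and some $W_n^0\in\mathcal W_n^0$. These choices define an ordinary instrument that is not informative and whose measures $P_x$ are admissible. So no method converges almost everywhere.

Suppose that $\sum d_n=\infty$. Apply Lemma A.2 to the two sets defining $d_n$. Successive conditioning gives (1) for all admissible measures. Use the alarm from the proof of Proposition 7.2. It has chance at most $\alpha$ on $Y$. It has chance at least $1-\alpha$ on the dense open set of streams that equal $-$ throughout some $I_j$. The three modes follow as in Lemma A.1.

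Finally, let $M$ converge almost everywhere and be stable. Let $P$ be admissible for $y\in Y$, and fix $N$. Choose $y'$ agreeing with $y$ up to stage $N$ such that $M$ converges to the truth in $(\mathtt{Yes},y')$. The restriction of $P$ to the first $N$ stages extends to a measure admissible for $y'$. The first step of the proof of Proposition 6.1, applied to that measure, bounds the chance of outputting $\mathtt{No}$ by stage $N$ by $2\alpha$. Clauses 1 and 2 follow as before. □

### A.4. Proofs for Section 8: Hidden ravens.

*Proof of Theorem 8.2, clause 1.* I use Robbins's method of mixtures [13]. Let $g\in\mathcal G$ attain $\sigma^2$, and let $B=\max|g|$. Let $\pi$ be the probability measure on $0<\theta\le\min\{1/(2B),e^{-3}\}$ whose density is proportional to
$$\frac1{\theta\,\log(1/\theta)\,(\log\log(1/\theta))^2}.$$
Put
$$Z_n=\int\prod_{i\le n}\big(1+\theta g(r_i)\big)\,\pi(d\theta),$$
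and sound the alarm when $Z_n\ge1/\alpha$. Under each $P_y$ with $y\in Y$, this is a nonnegative martingale of mean $1$. By (F3), the alarm has chance at most $\alpha$.

By Lemma A.1, it now suffices to show that $P_x(\sup_nZ_n=\infty)=1$ whenever $\limsup\Delta_n(x)>-\infty$. Every factor in the product lies in $[1/2,3/2]$, so changing finitely many reports changes $Z_n$ by a bounded factor. By Kolmogorov's zero-one law, it is enough to show that this chance is positive.

Write $a_n=\sqrt{2\log\log n}$. Fix $\kappa\ge0$ such that $k_n\ge\sigma\sqrt n\,(a_n-\kappa)$ for infinitely many $n$, and restrict attention to those $n$. Define
$$U_n=\frac{\sum_{i\le n}g(r_i)-k_n}{\sigma\sqrt n},\qquad \tau_n=\frac1{\sigma^2n}\sum_{i\le n,\ x_i\ne-}W^{x_i}g^2\ \in[0,1].$$
Then $U_n$ has mean $0$ and variance between $\tau_n$ and $B^2/\sigma^2$. Also, $\sum_{i\le n}g(r_i)^2$ has mean at most $\sigma^2n\tau_n+B^2k_n$ and variance $O(n)$.

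Let $\theta=s/(\sigma\sqrt n)$ with $a_n\le s\le a_n+1$. Below, $o_P(1)$ denotes a term that tends to $0$ in probability, uniformly in $s$. Since $\log(1+z)\ge z-z^2/2-|z|^3$ for $|z|\le1/2$,
$$\begin{aligned}\log\prod_{i\le n}(1+\theta g(r_i))&\ge\theta k_n\big(1-\tfrac12\theta B^2\big)+sU_n-\tfrac12s^2\tau_n-o_P(1)\\&\ge s(a_n-\kappa)+sU_n-\tfrac12s^2\tau_n-o_P(1)\\&\ge\tfrac12a_n^2-\tfrac12+sG_n-o_P(1),\end{aligned}$$
where $G_n=U_n-\kappa+\frac12a_n(1-\tau_n)$. The last step uses $sa_n-s^2/2\ge(a_n^2-1)/2$.

This interval of values of $\theta$ has $\pi$-measure at least a constant multiple of $a_n^{-5}/\log n=a_n^{-5}e^{-a_n^2/2}$. So on the event $G_n\ge1$,
$$\log Z_n\ge a_n-5\log a_n-O(1)-o_P(1).\tag{3}$$

If $\tau_n\le1/2$ for infinitely many of our $n$, then $P_x(G_n\ge1)\to1$ along them, by Chebyshev's inequality. Otherwise the variance of $U_n$ is eventually at least $1/2$. The central limit theorem for independent bounded summands then keeps $P_x(U_n\ge\kappa+1)$, and hence $P_x(G_n\ge1)$, bounded away from $0$.

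In either case, (3) yields an $\eta>0$ such that $P_x(\sup_nZ_n\ge L)\ge\eta$ for every $L$. Hence $P_x(\sup_nZ_n=\infty)\ge\eta$. □

*Proof of Theorem 8.2, clause 2.* The plan is to plant nonblack ravens in one of $N$ very long blocks, chosen at random. The likelihood ratio is controlled by truncation, a standard device in minimax testing [6]. Asymptotic statements refer to $N\to\infty$ and are uniform over the blocks.

*Step 1: a least favorable background.* For $Q\in\mathcal Q$, let $v(Q)=\inf_{g\in\mathcal G}Qg^2$. This function is nonnegative, concave, and upper semicontinuous. By (F2), its maximum is $\sigma^2$, attained at some $Q^*$. Put
$$Q=(1-1/N)Q^*+\bar Q/N,\qquad v=v(Q).$$
Then $(1-1/N)\sigma^2\le v\le\sigma^2$. Moreover, $Q$ is strictly positive, and it gives weight at least $1/(2N)$ to each of $W^+$ and $W^0$. Let $g\in\mathcal G$ attain $v$. Since $Q\ge\bar Q/N$, we have $\max|g|=O(\sqrt N)$.

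By Lagrange's condition, the function $r\mapsto Q(r)g(r)$ is a linear combination of $W^+,W^0,W^-$. Pairing it with $g$ shows that the coefficient of $W^-$ is $v$. Summing over $r$ shows that the coefficients add up to $0$. So for some real $\lambda$,
$$Q(r)g(r)/v=W^-(r)-\lambda W^+(r)-(1-\lambda)W^0(r).\tag{4}$$
The left side has $\ell^1$ norm at most $v^{-1/2}$, so $\lambda=O(1)$. (If $W^+=W^0$, take $\lambda=0$.)

*Step 2: planting.* For $N<j\le2N$, let $J_j$ consist of the stages $n$ with $(j-1)!<n\le j!$. Its size is $m_j=j!\,(1-1/j)$. Put
$$a=\sqrt{2\log N},\qquad z=\min\Big\{\frac a2,\ \inf_{n\ge N}\frac{w_n}{2\sigma}\Big\},\qquad u=a-z,$$
$$p_j=u\sqrt{v/m_j},\qquad\theta_j=p_j/v,\qquad\tilde Q_j(r)=Q(r)\big(1+\theta_jg(r)\big).$$
Then $z\to\infty$, while $p_j$ and $\theta_j$ tend to $0$ faster than any power of $1/N$. By (4), for large $N$, $\tilde Q_j$ is a convex combination of $W^+,W^0,W^-$ with weight $p_j$ on $W^-$.

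Consider two ways to draw the objects in the window $N!<n\le(2N)!$. In the *plain* draw, they are independent, with the weights defining $Q$. In the *planted* draw, one first picks $j$ uniformly, and within $J_j$ uses the weights defining $\tilde Q_j$ instead.

*Step 3: the reports hardly differ.* The likelihood ratio of the planted to the plain distribution of reports is $\bar L=N^{-1}\sum_jL_j$, where
$$L_j=\prod_{i\in J_j}\big(1+\theta_jg(r_i)\big).$$
Under the plain draw, the $L_j$ are independent with mean $1$.

Note that $Qg=0$ and $m_j\theta_j^2v=u^2$. So, when block $j$ is planted, Taylor expansion shows that $\log L_j$ has mean $u^2/2+o(1)$ and variance at most $u^2(1+o(1))$. Let $\Lambda=\exp\big((u+z/2)^2/2\big)$. Since $\log\Lambda-u^2/2\ge uz/2$, Chebyshev's inequality shows that $L_j>\Lambda$ then has chance $O(z^{-2})$. Equivalently, writing $\mathbb E$ for expectation under the plain draw,
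$$\mathbb E\big[L_j\mathbf 1\{L_j>\Lambda\}\big]=O(z^{-2}).$$
Under the plain draw, the variables $L_j\mathbf 1\{L_j\le\Lambda\}$ are independent, each with variance at most $\Lambda$. Since $N=\exp((u+z)^2/2)$, we obtain
$$\mathbb E|\bar L-1|\le O(z^{-2})+\sqrt{\Lambda/N}\le O(z^{-2})+e^{-3z^2/16}\longrightarrow0 .$$
So the total variation distance between the two distributions of reports tends to $0$.

*Step 4: enough ravens are planted.* Suppose that block $j$ is picked, and let $n=j!$. The number of nonblack ravens in the block is binomial. Its mean is $u\sqrt{vm_j}\ge(1-1/N)\sigma u\sqrt n$, and its variance is $o(n)$. Also $\log\log n=\log N+O(\log\log N)$, so $\sqrt{2\log\log n}=a+o(1)$. With chance tending to $1$, therefore,
$$\Delta_n\ge-\sigma z-1\ge-w_n,\tag{5}$$
whatever happens outside the block.

*Step 5: infinitely many windows.* Let $\bar y$ be a locking segment for $M$. Choose $N_1<N_2<\cdots$ growing so fast that three conditions hold. The windows are disjoint and lie beyond $\bar y$. The distances in Step 3 sum to at most $\varepsilon$. The chances that (5) fails have a finite sum.

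Draw $y$ and $x$ as follows. Both begin with $\bar y$ and equal $+$ at later stages outside the windows. In the windows, use independent plain draws for $y$ and independent planted draws for $x$.

The average of $P_y(C_{\mathtt{Yes}})$ is at least $1-\alpha$. Total variation distance is subadditive over independent factors, so the average of $P_x(C_{\mathtt{Yes}})$ is at least $1-\alpha-\varepsilon$. By the Borel–Cantelli lemma, almost every drawn $x$ satisfies $\Delta_n(x)\ge-w_n$ infinitely often. Some such $x$ has $P_x(C_{\mathtt{Yes}})\ge1-\alpha-\varepsilon$. □
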